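# An $n^{2+O(\alpha^2\log^2(1/\alpha))}$ Time Algorithm for Distance Matrix Multiplication with Inner Dimension $n^\alpha$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for every fixed $0<\alpha\le 1/2$, the distance product of an $(n,n^\alpha)$-matrix and an $(n^\alpha,n)$-matrix of real numbers can be computed deterministically in $n^{2+O(\alpha^2\log^2(1/\alpha))}$ time. The exponent of the direct method exceeds that of the output size by $\alpha$. Our excess is of second order in $\alpha$, up to logarithms. The hidden constant is large, so the bound is an improvement for small $\alpha$ only.

The algorithm builds tables in subquadratic time and then treats each entry separately. It finds the $k$-th smallest sum of an entry within the same bound as the smallest. As applications, we solve the all-pairs shortest path problem within the same bound for graphs with non-negative costs and a given tree decomposition of width below $n^\alpha$, $\alpha\le 1/5$, and we answer $k$-maximum subarray queries on bands of a narrow array.

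## 1 Introduction

Let $A=[a_{ix}]$ be an $(n,l)$-matrix and $B=[b_{xj}]$ an $(l,n)$-matrix of real numbers. Distance matrix multiplication (DMM) asks for

$$c_{ij}=\min_{x=1}^{l}\{a_{ix}+b_{xj}\}\qquad (i,j=1,\dots,n).$$

Most fast algorithms for the all-pairs shortest path (APSP) problem cut a square product into rectangular ones of this kind, and try to spend much less than $l$ steps on each entry. We study how small this cost per entry can be made. Our model is a RAM with the usual arithmetic on integers of $O(\log n)$ bits. Real numbers are only added, subtracted and compared. Logarithms are to base 2.

Following Fredman [11], Takaoka [18] replaced distances by ranks and ran a tournament by table look-up. This costs $O(\log l)$ per entry, but the tables limit $l$ to about $\log n$. Chan [4] obtained constant cost per entry in a similar range. Williams [19] obtained polylogarithmic cost for $l$ up to $2^{\Theta(\sqrt{\log n})}$, and Chan and Williams [7] made this deterministic.

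The first polynomial saving is due to Alman and Vassilevska Williams [1], who solved APSP in $O(n^{3-\delta})$ time. Their result was improved, simplified or derandomized in [3], [5], [10] and [16]. For example, [10] gives deterministic $O(n^{2.993})$ time for real costs. Applied to $(l,l)$-blocks, these algorithms cost $l^{1-\delta}$ per entry, with a small constant $\delta$.

For $l\le n^\alpha$ and $0<\alpha\le 1/2$, we reduce the cost per entry to

$$l^{O(\alpha\log^2(1/\alpha))}(\log n)^{O(1)}, \tag{1}$$

where the constants are absolute. Thus for every $\epsilon>0$ the minimum of $l$ sums costs only $l^\epsilon(\log n)^{O(1)}$ steps, and $n\ge l^{(1/\epsilon)^{1+o(1)}}$ suffices as $\epsilon\to0$. Takaoka also considered the $k$ smallest sums of each entry, which his tournament extracts one after another. We find the $k$-th smallest directly in time (1), for any $k$. We do not improve the exponent of the square problem.

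The main work concerns ordinary products. It is shown in [1] that an $(N,D)$-matrix and a $(D,N)$-matrix with $N\ge D^{18}$ can be preprocessed in $O(N^2/D^{0.063})$ time so that any entry of their product costs $O(D^{0.437})$ time. The query exponent can be made arbitrarily small at the price of a smaller saving; see [20] for larger inner dimensions. For (1) we need the saving to be a large power of the query time. We save any factor $\Delta\le\sqrt N$ with query time $(D\Delta)^{O(\log^2\rho/\rho)}(\log N)^{O(1)}$, provided that $N\ge D^\rho$ and $\rho$ exceeds a constant.

We know of no earlier bound for DMM in which the exponent of $l$ tends to zero with $\alpha$. By our estimate, retuning the construction of [1] would give cost $l^\epsilon$, but only with $\alpha$ exponentially small in $1/\epsilon$. Here the dependence is nearly linear.

We take from [1] the plan of dividing the multiplications of a recursive algorithm into private and shared ones, and tabulating those that are shared at many levels. The recursion in [1], like that of Coppersmith [8], rests on an identity of Schönhage [17]. Our contribution is a relative of this identity in which an entry uses only $O(r^2)$ shared products, although the shared products are fewer than the entries by a factor of $2^r$.

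The identity uses set families with small intersections, as in [14]; related families appear in [3]. It reads characters along short lines, as the decoders of matching vector codes [9] do. The passage from real numbers to ordinary products combines known ideas from [5], [6], [11] and [13].

Section 2 proves the identity. Sections 3 and 4 build tables from it and analyze them. Section 5 expresses comparisons of distances by 0/1 matrices. Section 6 gives the tournament, and Section 7 proves (1). Sections 8 and 9 treat shortest paths and subarrays, and Section 10 lists what remains open.

## 2 An identity with few shared products

Fix an integer $r\ge10$, and put

$$q=3r,\qquad P=q^{96r-1},\qquad M=2^rP .$$

In this section we compute in a field that has an element $\omega$ of multiplicative order $q$. Then $q$ is invertible, and $\sum_{s=0}^{q-1}\omega^{es}=0$ unless $q$ divides $e$.

**LEMMA 1** *Let $X$ be an $(M,4r^2)$-matrix and $Y$ a $(4r^2,M)$-matrix. There are an index set $\Omega$ with $|\Omega|\le M^2/2^r$, subsets $\Pi_{ij}\subseteq\Omega$ of size $q^2$, linear forms $U_z,\Phi_{ijef}$ in $X$, and linear forms $V_z,\Psi_{ijef}$ in $Y$, such that for all $i$ and $j$,*

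$$(XY)_{ij}=q^{-2}\sum_{z\in\Pi_{ij}}U_zV_z-\sum_{e,f=0}^{r-1}\Phi_{ijef}\Psi_{ijef}. \tag{2}$$

*The subsets and the coefficients of the forms do not depend on $X$ and $Y$, and can be listed with $O(M^5)$ operations.*

We call the products $U_zV_z$ *shared* and the products $\Phi_{ijef}\Psi_{ijef}$ *private*. Apart from shared products, the lemma shortens an inner product from $4r^2$ terms to $r^2$ terms.

*Proof.* We first choose $4^r$ subsets of $\{1,\dots,96r\}$, each of size $3r$, so that any two have fewer than $r$ common elements. A random set of size $3r$ meets a fixed one in at least $r$ elements with probability at most

$$\binom{3r}{r}\left(\frac{3r}{96r}\right)^r<8^r32^{-r}=4^{-r}.$$

Hence the greedy method finds $4^r$ such sets. Name them $S_{\sigma\tau}$, where $1\le\sigma,\tau\le2^r$.

Let $G=\mathbb Z_q^{96r}$. For a chosen set $S$, let $1_S\in G$ be its indicator vector. An *$S$-line* is a set $\{g+s1_S:s\in\mathbb Z_q\}$. The $S$-lines partition $G$ into $P$ parts. Number them from 1 to $P$, and let $\lambda_S(g)$ be the number of the line through $g$.

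Let $S[e]$ consist of the $e$ smallest elements of $S$, and define

$$\chi_{S,e}(g)=\omega^{\sum_{w\in S[e]}g_w}\qquad(r\le e<q).$$

For any two chosen sets $S$ and $S'$ we have

$$\chi_{S',e}(g+s1_S)=\chi_{S',e}(g)\,\omega^{s\,|S'[e]\cap S|}. \tag{3}$$

The frequency $|S'[e]\cap S|$ equals $e$ if $S'=S$, and lies in $\{0,\dots,r-1\}$ otherwise.

Index the rows of $X$ by pairs $(\sigma,\xi)$ and the columns of $Y$ by pairs $(\tau,\eta)$, where $1\le\xi,\eta\le P$. Take as inner indices the $4r^2$ pairs $(e,f)$ with $r\le e,f<q$. Let $\Omega=G\times G$. Then

$$|\Omega|=q^2P^2=9r^2M^2/4^r\le M^2/2^r,$$

since $r\ge10$. Writing $S'=S_{\sigma'\tau'}$ inside the sums, define

$$U_{g,h}=\sum_{\sigma',\tau'}\ \sum_{e,f=r}^{q-1}X\big[(\sigma',\lambda_{S'}(g)),(e,f)\big]\ \chi_{S',e}(g)^{-1}\chi_{S',f}(h),$$

$$V_{g,h}=\sum_{\sigma',\tau'}\ \sum_{e,f=r}^{q-1}Y\big[(e,f),(\tau',\lambda_{S'}(h))\big]\ \chi_{S',e}(g)\,\chi_{S',f}(h)^{-1}.$$

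Now fix $i=(\sigma,\xi)$ and $j=(\tau,\eta)$, and let $S=S_{\sigma\tau}$. Choose a point $g$ on the $S$-line numbered $\xi$ and a point $h$ on the $S$-line numbered $\eta$. Put

$$\Pi_{ij}=\{(g+s1_S,\ h+t1_S):s,t\in\mathbb Z_q\}.$$

On this set, $U$ and $V$ are functions of $(s,t)$. They have unique Fourier expansions

$$U=\sum_{e,f=0}^{q-1}\Phi_{ef}\,\omega^{-es+ft},\qquad V=\sum_{e,f=0}^{q-1}\Psi_{ef}\,\omega^{es-ft},$$

whose coefficients are linear forms in $X$ and in $Y$ respectively. We omit their subscripts $i$ and $j$. By orthogonality,

$$q^{-2}\sum_{z\in\Pi_{ij}}U_zV_z=\sum_{e,f=0}^{q-1}\Phi_{ef}\Psi_{ef}. \tag{4}$$

Consider first the terms with $S'=S$. Their line numbers are constant on $\Pi_{ij}$. By (3), they contribute only to coefficients with $e,f\ge r$. The contributions to $\Phi_{ef}$ and $\Psi_{ef}$ are

$$X[i,(e,f)]\,\chi_{S,e}(g)^{-1}\chi_{S,f}(h)\quad\text{and}\quad Y[(e,f),j]\,\chi_{S,e}(g)\,\chi_{S,f}(h)^{-1}. \tag{5}$$

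Next consider a term of $U$ with $S'\ne S$. It may depend on $s$ in any way, but it depends on $t$ only through the character of $h+t1_S$. By (3), it contributes only to coefficients $\Phi_{ef}$ with $f<r$. In the same way, a term of $V$ with $S'\ne S$ contributes only to coefficients $\Psi_{ef}$ with $e<r$. Figure 1 shows the outcome.

| | $f<r$ | $f\ge r$ |
|---|---|---|
| $e<r$ | private products | $\Phi_{ef}=0$ |
| $e\ge r$ | $\Psi_{ef}=0$ | both factors given by (5) |

Figure 1: The terms on the right-hand side of (4)

The characters cancel in the product of the two expressions in (5). So the terms of (4) with $e,f\ge r$ add up to $(XY)_{ij}$, and (2) follows.

The greedy choice of sets takes $O(M^2)$ time. There are $O(r^2M^2)$ forms with $4r^2M$ coefficients each, and a coefficient is obtained from the definitions with $4^rr^{O(1)}$ operations. The total is $O(M^5)$. ∎

## 3 How to build and read the tables

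Let $X$ be an $(N,D)$-matrix and $Y$ a $(D,N)$-matrix over the field of Section 2. We apply Lemma 1 recursively. Besides $r$ we use an integer $m\ge1$. Both are chosen in Section 4.

Put $T=\lceil(\log D)/2\rceil$, and assume $M^T\le N$. By adding zeros, raise the outer dimension to a multiple $N_0\le2N$ of $M^T$, and the inner dimension to $D_0=r^24^T$. Let

$$N_d=N_0/M^d,\qquad D_d=r^24^{T-d}\qquad(0\le d\le T).$$

We construct a tree. A node at depth $d$ holds two factors, an $(N_d,D_d)$-matrix and a $(D_d,N_d)$-matrix. The root holds $X$ and $Y$.

Let a node at depth $d<T$ hold $X'$ and $Y'$. Cut $X'$ into $(M,4r^2)$-blocks $X^{Iw}$, and $Y'$ into $(4r^2,M)$-blocks $Y^{wJ}$. Here $I$ and $J$ take $N_{d+1}$ values, and $w$ takes $4^{T-d-1}$ values. The node has two kinds of children.

- For each $z\in\Omega$ there is a *shared child*. Its first factor has $U_z(X^{Iw})$ in position $(I,w)$, and its second has $V_z(Y^{wJ})$ in position $(w,J)$. We add zeros to reach inner dimension $D_{d+1}$. Call the product of these factors $C_z$.
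- For each pair $1\le i,j\le M$ there is a *private child*. Its inner indices are the $D_{d+1}$ triples $(w,e,f)$ with $0\le e,f<r$. Its factors have the entries $\Phi_{ijef}(X^{Iw})$ and $\Psi_{ijef}(Y^{wJ})$. Call their product $C'_{ij}$.

Summing (2) over $w$ gives

$$(X'Y')[(I,i),(J,j)]=q^{-2}\sum_{z\in\Pi_{ij}}C_z[I,J]-C'_{ij}[I,J]. \tag{6}$$

We stop expanding a node when its path from the root contains $m$ shared children, or when its depth is $T$. In the first case we call it a *table node*, multiply its factors by the ordinary method, and store the product. For all other nodes we store only the factors and the pointers to any children.

An entry of the product at a node is found as follows.

**Algorithm E: Entry of a product**

1. At a table node, read the entry.
2. At any other node of depth $T$, compute the inner product, which has $r^2$ terms.
3. Otherwise apply (6), with recursive calls to $q^2$ shared children and one private child.

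Correctness follows from (6) by induction on the height of the node.

## 4 Analysis of the tables

**THEOREM 1** *There is a constant $\rho_0$ with the following property. Let $D\ge2$, $\rho\ge\rho_0$, $N\ge D^\rho$ and $1\le\Delta\le\sqrt N$. An $(N,D)$-matrix and a $(D,N)$-matrix with entries 0 and 1 can be preprocessed deterministically in $O(N^2/\Delta)$ time, so that any entry of their integer product can then be computed in time*

$$(D\Delta)^{O(\log^2\rho/\rho)}(\log N)^{O(1)}.$$

*The hidden constants are absolute.*

*Proof.* If $D<\log N$, we compute each requested entry directly. So assume $D\ge\log N$. Choose

$$r=\left\lfloor\frac{\rho}{2400\log\rho}\right\rfloor,\qquad m=\left\lceil\frac{\log(D^4\Delta)}{r}\right\rceil .$$

For large $\rho_0$ we have $r\ge10$. Also $q\le\rho\le\log N\le D$, and so $D_0\le4D^3$.

For $r\ge10$ we have $\log(2M)\le145\,r\log r$. Since $T+1\le2\log D$ and $r\log r\le\rho/2400$, it follows that

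$$(2M)^{T+1}\le D^{290\,r\log r}\le N^{1/8}. \tag{7}$$

In particular $M^T\le N$, and the coefficients of Lemma 1 are listed in $O(N)$ time.

*The field.* Linnik's theorem [12] says that the least prime congruent to 1 modulo an integer $Q\ge2$ is at most $Q^{O(1)}$. Let $p$ be this prime for $Q=qD$. We find $p$, an element $\omega$ of order $q$ modulo $p$, and $q^{-1}$ by exhaustive search. This takes $D^{O(1)}$ time, which is $O(N)$ for large $\rho_0$. Each operation modulo $p$ takes constant time. The entries of the product lie between 0 and $D<p$, so their residues determine them.

*The factors.* A node has at most $2M^2$ children, so there are at most $(2M^2)^d$ nodes at depth $d$. Each holds at most $2N_dD_0$ entries, and each entry is a linear form in $4r^2M$ entries of the parent. By (7), all factors are computed in time

$$O\Big(\sum_{d=0}^{T}(2M^2)^d\,\frac{N}{M^d}\,D_0\,r^2M\Big)=O\big(ND^5(2M)^{T+1}\big)=O(N^{3/2}).$$

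This is $O(N^2/\Delta)$.

*The tables.* A path of length $d$ has one of at most $2^d$ patterns of shared and private steps. A private step offers $M^2$ choices, and a shared step at most $M^2/2^r$. So there are at most $2^dM^{2d}2^{-rm}$ table nodes at depth $d$. Each costs $O(N_d^2D_0)$ time. As $2^T\le2D$, the total is

$$O\Big(\sum_{d=0}^T2^d\,2^{-rm}N^2D_0\Big)=O(N^2D^42^{-rm})=O(N^2/\Delta).$$

*A query.* A path followed by Algorithm E has at most $m$ shared steps. It has $q^2$ choices at a shared step and one choice at a private step. Hence the number of calls at depth $d$ is at most

$$\sum_{v=0}^{m}\binom dv q^{2v}\le(q^2r)^m\sum_{v=0}^{d}\binom dv r^{-v}\le(9r^3)^m\exp(T/r).$$

Each call does $O(r^2)$ work of its own. Since $m\le1+\log(D^4\Delta)/r$, the time for a query is

$$O(Tr^5)\,(D\Delta)^{O((\log r)/r)}.$$

Finally, $r,T\le\log N$ and $(\log r)/r=O(\log^2\rho/\rho)$. ∎

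## 5 From distances to 0/1 matrices

We return to the real matrices $A$ and $B$. In this section and the next we assume $l\ge2$ and $n\ge l^{27}$.

For a pair $(i,j)$, order the indices $1,\dots,l$ by the sums $a_{ix}+b_{xj}$, putting the smaller index first in case of a tie. Write $x\prec y$ for this order. Let $R(x)$ be the number of indices that precede $x$. The $k$-th smallest sum belongs to the index with $R(x)=k-1$.

For $x<y$, Fredman's observation [11] reads

$$x\prec y\iff a_{ix}-a_{iy}\le b_{yj}-b_{xj}.$$

Sort the $n$ left-hand sides and the $n$ right-hand sides into one list, with left-hand sides first among equal values. As in [18], let $H_{xy}[i]$ and $L_{xy}[j]$ be their positions. Then $x\prec y$ if and only if $H_{xy}[i]<L_{xy}[j]$. All lists are sorted in $O(l^2n\log n)$ time.

We make the positions coarser, as in Matoušek's algorithm for dominance [13]. Cut each list into at most $l^5$ consecutive groups of at most $\lceil2n/l^5\rceil$ items. Let $H'_{xy}[i]$ and $L'_{xy}[j]$ be the group numbers. Call $(i,j)$ *exceptional* if $H'_{xy}[i]=L'_{xy}[j]$ for some $x<y$, and *regular* otherwise.

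One list gives at most $n\lceil2n/l^5\rceil$ exceptional pairs. So there are $O(n^2/l^3)$ in all, counted with repetition. We list them from the groups and radix sort them. For each we compute and store the whole order $\prec$, in $O(l^2)$ time. This takes $O(n^2/l)$ time altogether. A binary search then recognizes an exceptional pair and answers any query on it.

For $x<y$ define the following 0/1 functions of $(i,j)$, where brackets denote truth values:

$$\gamma_{xy}=\big[H'_{xy}[i]<L'_{xy}[j]\big],\qquad \gamma_{yx}=\big[H'_{xy}[i]>L'_{xy}[j]\big].$$

Put $\gamma_{xx}=0$. On regular pairs we have $\gamma_{xy}=[x\prec y]$ for all $x$ and $y$. We also add two artificial indices $\bot$ and $\top$, with $R(\bot)=-1$, $R(\top)=l$ and $\gamma_{\bot x}=\gamma_{x\top}=1$.

Fix a binary tree of height $\lceil\log l\rceil$ with leaves $1,\dots,l$, and identify each of its nodes with the set $I$ of leaves below it. For $u\in\{\bot,1,\dots,l\}$, $v\in\{1,\dots,l,\top\}$, a node $I$, and $e\in\{0,1,2\}$, define an $(n,n)$-matrix by

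$$W^e_{uvI}[i,j]=\sum_{x\in I}\gamma_{ux}\,\gamma_{xv}\Big(\sum_{y=1}^l\gamma_{yx}\Big)^e .$$

The last factor is taken to be 1 when $e=0$. There are $O(l^3)$ such matrices. On a regular pair,

$$W^e_{uvI}[i,j]=\sum_{x\in I,\ u\prec x\prec v}R(x)^e. \tag{8}$$

**LEMMA 2** *Each $W^e_{uvI}$ is the product of an $(n,l^{23})$-matrix and an $(l^{23},n)$-matrix with entries 0 and 1. These factors can be written down in $O(nl^{23})$ time.*

*Proof.* For $x<y$ we have

$$\gamma_{xy}=\sum_{z=1}^{l^5}\big[H'_{xy}[i]=z\big]\,\big[z<L'_{xy}[j]\big].$$

This is an inner product of two 0/1 vectors of length $l^5$, one depending on $i$ and the other on $j$. The other functions $\gamma$ have representations of the same kind. Taking Kronecker products of the vectors, we represent a product of at most four such functions with length at most $l^{20}$. After expansion, $W^e_{uvI}$ is a sum of at most $l^3$ such products. We concatenate their vectors and fill up with zeros. ∎

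The matrices $W$ are never written out. We apply Theorem 1 to their factors.

## 6 Tournament by table look-up

Let $(i,j)$ be regular, and let $1\le k\le l$. We keep two indices $u$ and $v$, with known ranks satisfying $R(u)<k-1<R(v)$. The indices strictly between them in the order $\prec$ are the *candidates*.

Each round finds a candidate whose rank is near the middle value $\mu=(R(u)+R(v))/2$. The players are whole subtrees, and the tournament runs from the root downwards. The use of a pivot for each entry follows [6]. Choosing it by mean squared deviation is an idea of [5].

If a node $I$ contains a candidate, its *score* is the mean of $(R(x)-\mu)^2$ over its candidates. Write $w_e=W^e_{uvI}[i,j]$. By (8), the node contains $w_0$ candidates, and its score is

$$(w_2-2\mu w_1+\mu^2w_0)/w_0 .$$

A node without candidates has score $\infty$. So three look-ups give a score, and two scores are compared with $O(1)$ integer operations.

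**Algorithm S: Selection of the $k$-th smallest sum**

1. Set $u=\bot$ and $v=\top$.
2. Start at the root. Move repeatedly to the child of smaller score, taking the left one on a tie, until a leaf $x$ is reached.
3. Read $R(x)=W^1_{uv\{x\}}[i,j]$. If $R(x)=k-1$, return $x$ and $a_{ix}+b_{xj}$.
4. If $R(x)<k-1$, set $u=x$. Otherwise set $v=x$. Go to 2.

**EXAMPLE 1** *Let $l=8$ and $k=2$, and let the ranks of $1,\dots,8$ be $(7,0,5,2,6,3,1,4)$. In the first round $\mu=3.5$, and the two halves have scores $7.25$ and $3.25$. The path goes through $\{5,6,7,8\}$ and $\{5,6\}$ to the leaf 6, of rank 3. We set $v=6$, which leaves the candidates 2, 4 and 7. Now $\mu=1$, and the halves have scores 1 and 0. The path ends at 7, which is the answer.*

**LEMMA 3** *Algorithm S is correct, and reads $O(\log^2l)$ entries of the matrices $W$.*

*Proof.* Suppose a round starts with $t$ candidates. Their ranks are $t$ consecutive integers with mean $\mu$, so the root has score $(t^2-1)/12$.

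The score of a node is a weighted mean of the finite scores of its children. Hence the score does not increase along the path. The leaf $x$ is therefore a candidate, and $|R(x)-\mu|\le t/\sqrt{12}$.

Step 4 preserves $R(u)<k-1<R(v)$, and leaves at most $(t-1)/2+t/\sqrt{12}<0.8t$ candidates. The required index remains a candidate until it is returned. So there are $O(\log l)$ rounds, each with $O(\log l)$ look-ups. ∎

## 7 Total computing time

**THEOREM 2** *Let $0<\alpha\le1/2$ and $2\le l\le n^\alpha$. A real $(n,l)$-matrix $A$ and a real $(l,n)$-matrix $B$ can be preprocessed deterministically in $O(n^2/l)$ time so that, given any $i$, $j$ and $1\le k\le l$, the $k$-th smallest of the sums $a_{ix}+b_{xj}$ and its index $x$ are found in time*

$$l^{O(\alpha\log^2(1/\alpha))}(\log n)^{O(1)}.$$

*The hidden constants are absolute. In particular, for fixed $\alpha$, the distance product is computed in $n^{2+O(\alpha^2\log^2(1/\alpha))}$ time.*

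*Proof.* Let $\alpha_0=\min\{1/27,\ 1/(23\rho_0)\}$. On the interval $[\alpha_0,1/2]$ the function $\alpha\log^2(1/\alpha)$ is bounded below by a positive constant. There the claim follows from ordinary selection in $O(l)$ time, without preprocessing.

Let $\alpha<\alpha_0$. Sorting, treating the exceptional pairs, and writing the factors of Lemma 2 take

$$O(l^2n\log n+n^2/l+nl^{26})=O(n^2/l)$$

time. We apply Theorem 1 to each of the $O(l^3)$ pairs of factors, with

$$N=n,\qquad D=l^{23},\qquad \Delta=l^4,\qquad \rho=1/(23\alpha).$$

All tables together cost $O(l^3\cdot n^2/l^4)=O(n^2/l)$ time. Since $D\Delta=l^{27}$ and $\log^2\rho/\rho=O(\alpha\log^2(1/\alpha))$, one entry of a matrix $W$ is found in time (1).

A query on an exceptional pair takes $O(\log n)$ time. By Lemma 3, a query on a regular pair needs $O(\log^2l)$ entries, which is again within (1). The distance product is obtained from $n^2$ queries with $k=1$. ∎

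The value of $k$ may differ from entry to entry. For example, the matrix of medians is computed within the same bound as the matrix of minima. The $k$-distance product of [18], which lists the $k$ smallest sums of each entry in order, is obtained from $kn^2$ queries. The max versions follow by negation.

The theorem also allows $\alpha$ to depend on $n$. Taking $\alpha=\log l/\log n$, for $l\le\sqrt n$, bounds the cost per entry by

$$2^{O((\log l)^2(\log\log n)^2/\log n)}(\log n)^{O(1)}.$$

This is polylogarithmic for $\log l\le\sqrt{\log n/\log\log n}$, a range slightly shorter than that of [7] and [19].

## 8 Application to shortest paths

For a graph with a given tree decomposition of width below $l$, APSP can be solved in $O(n^2l)$ time [15]. We replace the factor $l$ by (1). A tree decomposition of a directed graph means one of the underlying undirected graph. As usual, we assume that it has $O(n)$ bags and that there are no parallel edges.

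**THEOREM 3** *Let $0<\alpha\le1/5$ and $2\le l\le n^\alpha$. Suppose we are given a directed graph with $n$ vertices and non-negative real edge costs, together with a tree decomposition of width less than $l$. After $O(n^2/l)$ deterministic preprocessing time, the distance between any two vertices is found in time (1). For fixed $\alpha$, all distances are found in $n^{2+O(\alpha^2\log^2(1/\alpha))}$ time.*

*Proof.* We use two standard properties of such a graph. First, a set $K$ of $\nu$ vertices induces $O(\nu l)$ edges. Second, $K$ can be partitioned into sets $S$, $K_1$ and $K_2$ such that $|S|\le l$, $|K_1|,|K_2|\le2\nu/3$, and no edge joins $K_1$ and $K_2$. Here $S$ is the intersection of $K$ with a suitable bag, and a scan of the decomposition and the graph finds the partition in $O(nl)$ time.

Start with the set of all vertices, and recurse on $K_1$ and $K_2$ while $\nu>\sqrt n$. There are $O(\log n)$ levels, and at most $\sqrt n$ sets are split on each. The scans take $O(n^{3/2}l\log n)$ time.

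For a set with $\nu\le\sqrt n$, run Dijkstra's algorithm from every vertex of the induced subgraph and store the distances. These sets are disjoint, so this also takes $O(n^{3/2}l\log n)$ time.

For a set $K$ that is split, compute the distances to and from each vertex of $S$ in the subgraph induced by $K$. Over all sets this takes $O(nl^2\log^2n)$ time. The distances form a $(\nu,l)$-matrix and an $(l,\nu)$-matrix. Infinite entries, and the unused entries when $|S|<l$, are filled with a number $\Gamma$ larger than the sum of all edge costs.

Preprocess these matrices by Theorem 2, noting that $l\le\nu^{2\alpha}$. On level $d$ the squares $\nu^2$ add up to at most $(2/3)^dn^2$, so the total time for this step is $O(n^2/l)$. The earlier terms are within this bound because $l\le n^{1/5}$.

To find the distance from $i$ to $j$, descend the recursion as long as the current set contains both vertices. At each set that is split, query the entry $(i,j)$ of its distance product. If a small set is reached, read the stored distance. Return the least value seen, interpreting values of at least $\Gamma$ as $\infty$.

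Every value below $\Gamma$ is the cost of a walk from $i$ to $j$. Conversely, take a shortest simple path from $i$ to $j$, and the deepest set $K$ containing all its vertices. Either $K$ is small or the path meets the separator of $K$. In both cases its cost is among the values seen. We make $O(\log n)$ queries, each within (1). ∎

## 9 Application to $k$-maximum subarrays

Let $a[1..n,1..l]$ be a real array. For $0\le i<j\le n$, the *band* $(i,j)$ consists of rows $i+1,\dots,j$. A subarray *spans* the band if it has the form $a[i+1..j,\ x+1..y]$ with $0\le x<y\le l$. Given prefix sums, Kadane's scan (see [2]) finds the best subarray spanning one band in $O(l)$ time.

**THEOREM 4** *Let $0<\alpha\le1/4$ and $2\le l\le n^\alpha$. After $O(n^2/l)$ deterministic preprocessing time, the subarray with the $k$-th largest sum among those spanning a given band is found in time (1), for any band and any $1\le k\le l(l+1)/2$.*

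*Proof.* Let $s[i,y]$ be the sum of $a[1..i,1..y]$, with $s[0,y]=s[i,0]=0$. Take the pairs $(x,y)$ with $0\le x<y\le l$ as inner indices, and put

$$A[i,(x,y)]=s[i,y]-s[i,x],\qquad B[(x,y),j]=s[j,x]-s[j,y].$$

Then $A[i,(x,y)]+B[(x,y),j]$ is the negative of the sum of $a[i+1..j,\ x+1..y]$. The matrices are formed in $O(nl^2)=O(n^2/l)$ time. Their inner dimension lies between $l$ and $l^2\le n^{2\alpha}$, so Theorem 2 applies with $2\alpha$ in place of $\alpha$. ∎

The maximum subarray contained in a band either spans it or lies in one of the two bands that are one row shorter. So $O(n^2)$ queries and $O(n^2)$ further steps give the maximum subarray within every range of rows. For fixed $\alpha\le1/4$, the time is again $n^{2+O(\alpha^2\log^2(1/\alpha))}$.

## 10 Concluding remarks

We have shown that the exponent of DMM with inner dimension $n^\alpha$ is at most $2+\alpha^{2-o(1)}$ as $\alpha\to0$. For ordinary multiplication the exponent is exactly 2 for small positive $\alpha$ [8]. We have not proved this for DMM, and it remains the main open question.

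The source of the term $\alpha^2$ in our method is visible in Section 4. The recursion has $\Theta(\log l)$ levels, which must share the $\log n$ bits of a row index. A level can therefore save only about $1/\alpha$ bits, up to logarithmic factors. A table is reached after about $\alpha\log l$ shared steps, and the query branches at each of them. An identity that shortened inner products by much more than a constant factor, with comparable values of $M$, $|\Omega|$ and $|\Pi_{ij}|$, would improve the result.

We have made no attempt to reduce the constants, and the algorithm is not intended for practical use.
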